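# A note on the exact worst-case Chvátal-rank of clique family inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pêcher and Wagler proved that a clique family inequality $(\mathcal Q,p)$ with $r=|\mathcal Q|\bmod p$ has Chvátal-rank at most $m=\min\{r,p-r\}$, and hence at most $p/2$. For all $p>r\ge1$, we determine the largest rank that such an inequality can have in an arbitrary graph. It is the stopping time $R(p,r)$ of an explicit recursion in the plane, and it is attained by facets. We deduce that $m-m^2/p<R(p,r)\le m-\lfloor m^2/(4p)\rfloor$, and we lower the bound $p/2$ to $0.3369\,p+O(\sqrt p)$. The constant cannot be replaced by one below $9/32$.

---

Call an affine function *integral* if its coefficients and constant term are integers. The Chvátal closure $P'$ of a rational polytope $P$ consists of the points that satisfy $\psi\ge0$ for every integral $\psi$ with $\psi>-1$ on $P$. Put $P^0=P$ and $P^{t+1}=(P^t)'$. The *Chvátal-rank* of an inequality is the least $t$ for which it holds on $P^t$ [2].

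Throughout, $P$ is the polytope $\mathrm{QSTAB}(G)$ of a graph $G$, given by $x\ge0$ and $x(Q)\le1$ for all cliques $Q$, where $x(W)=\sum_{\nu\in W}x_\nu$. Every $P^t$ contains the stable set polytope $\mathrm{STAB}(G)$.

Let $\mathcal Q$ be a family of cliques, let $p\ge2$, and write $|\mathcal Q|=p\delta+r$ with $0\le r<p$. Denote by $V_p$ the set of nodes covered at least $p$ times by $\mathcal Q$, and by $V_{p-1}$ the set of those covered exactly $p-1$ times. The *clique family inequality* $(\mathcal Q,p)$ of Ben Rebea [1] and Oriolo [10] is

$$(p-r)\,x(V_p)+(p-r-1)\,x(V_{p-1})\le(p-r)\,\delta. \tag{1}$$

Together with nonnegativity and clique constraints, these inequalities describe the stable set polytopes of quasi-line graphs [5].

The closest earlier work is that of Pêcher and Wagler [12], who showed that (1) has rank at most $\min\{r,p-r\}\le p/2$. They also recall an example of rank at least 2 from [10]. Holm, Torres and Wagler [8] bound the rank for graph classes whose facets are 0/1-valued, and Del Pia's bound for general polytopes in the 0/1-cube [4] depends on the dimension. We know of no better upper bound for (1) in terms of $p$ and $r$, and of no earlier lower bound that grows with $p$.

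This note replaces the bound of [12] by the exact worst-case value. The derivation in [12] uses only the two sums $x(V_p)$ and $x(V_{p-1})$. We also use the upper bounds on their individual terms, which link the remainder $r$ to the remainders $r\pm1$. This leads to a recursion whose stopping time bounds the rank in every graph (Theorem 1). We then show that no sequence of cuts does better in the worst case (Theorem 4), and close with explicit estimates (Theorems 7 and 8).

**A recursion in the plane.** Fix $p\ge2$. Let $\mathbb N=\{0,1,\dots\}$, $a^+=\max\{a,0\}$ and $\ell_{u,v}(z)=u(1-z)+vz$. For $0\le r\le p$ put

$$h^r(z)=\min\{(p-r)z,\ r(1-z)\},\qquad D_0^r=\{(z,w)\in\mathbb R^2:0<w\le h^r(z)\}.$$

Points of $D_0^r$ satisfy $0<z<1$. For $t\ge1$ let $D_t^0=D_t^p=\emptyset$, and define

$$S_t^r=\{(u,v)\in\mathbb N^2:\ w<1+\ell_{u,v}(z)\text{ on }D_{t-1}^r\},$$

$$\varphi_t^r(z)=\min\{\ell_{u,v}(z):(u,v)\in S_t^r\}\qquad(0\le z\le1),$$

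and, for $0<r<p$,

$$D_t^r=\{(z,w)\in D_0^r:\ w\le\varphi_t^r(z),\ \ w<\varphi_t^{r+1}(z)+z,\ \ w<\varphi_t^{r-1}(z)+1-z\}. \tag{2}$$

Finally, let

$$R(p,r)=\min\{t:D_t^r=\emptyset\}.$$

The recursion is symmetric under $(r,z,u,v)\mapsto(p-r,1-z,v,u)$. The following facts hold for $t\ge1$ and are immediate from the definitions.

* **(a)** $S_t^r$ is closed upwards and contains all lattice points of its convex hull. For $0<r<p$ it contains $(0,p-r-1)$ and $(r-1,0)$. The function $\varphi_t^r$ is concave and piecewise linear, and $0\le\varphi_t^r\le h^r$. The set $D_t^r$ is empty if and only if $(0,0)\in S_t^r$.
* **(b)** If $(0,k)\in S_t^r$, then $(0,(k-1)^+)\in S_{t+1}^r$, because $kz<1+(k-1)z$ for $z<1$.
* **(c)** If $(u,v)\in S_t^{r+1}$, then $((u-1)^+,v)\in S_{t+1}^r$, because $\ell_{u,v}(z)+z=1+\ell_{u-1,v}(z)$.

By (a), (b) and symmetry, $R(p,r)\le\min\{r,p-r\}$. Only pairs with $u,v\le p$ matter, so $R(p,r)$ can be computed in time polynomial in $p$.

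For example, let $p=6$. Then $(0,1)\in S_1^4$ and $(1,0)\in S_1^2$. Hence $w<\min\{2z,2(1-z)\}\le1$ on $D_1^3$, so $R(6,3)\le2$, whereas the bound of [12] is 3.

**The upper bound.**

**Theorem 1** *In every graph, a clique family inequality $(\mathcal Q,p)$ with $r=|\mathcal Q|\bmod p$ has Chvátal-rank at most $R(p,r)$.*

Proof: For $0\le r\le p$, an *$r$-system* consists of an integral affine function $z$ and two finite lists $(y_i)$, $(s_j)$ of integral affine functions with values in $[0,1]$ on $P$, whose sums $y$ and $s$ satisfy $y-s=pz-r$. Its *violation* is

$$w=(p-r)z-y=r(1-z)-s.$$

To obtain such a system from (1), let $z=x(V_p)+x(V_{p-1})-\delta$, and let the first list consist of the $x_\nu$ with $\nu\in V_{p-1}$. If $d(\nu)$ is the number of cliques of $\mathcal Q$ containing $\nu$, the second list consists of

* the slack $1-x(Q)$ for each $Q\in\mathcal Q$;
* $d(\nu)-p$ copies of $x_\nu$ for each $\nu\in V_p$;
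* $d(\nu)$ copies of $x_\nu$ for each $\nu\notin V_p\cup V_{p-1}$.

Then $y-s=pz-r$, and (1) reads $w\le0$. It therefore suffices to prove the following assertion for all $r$ and all $r$-systems:

$$x\in P^t\text{ and }w(x)>0\quad\Longrightarrow\quad(z(x),w(x))\in D_t^r .$$

For $t=0$ it follows from $y,s\ge0$. Assume it for $t$. We first show that, for every system,

$$w\le\varphi_{t+1}^r(z)\quad\text{at all points of }P^{t+1}\text{ with }0<z<1. \tag{3}$$

Let $(u,v)\in S_{t+1}^r$. If $u\ge r$ or $v\ge p-r$, then $w\le h^r(z)\le\ell_{u,v}(z)$ for $0<z<1$. Otherwise we claim that $w<1+\ell_{u,v}(z)$ on all of $P^t$:

* for $0\le z\le1$, this is trivial if $w\le0$ and follows by induction if $w>0$;
* for $z<0$, we have $w\le(p-r)z\le\ell_{u,v}(z)$;
* for $z>1$, we have $w\le r(1-z)\le\ell_{u,v}(z)$.

Rounding gives $w\le\ell_{u,v}(z)$ on $P^{t+1}$, which proves (3).

Now let $x\in P^{t+1}$ with $w(x)>0$. Then $(z,w)\in D_0^r$, so $0<r<p$ and $0<z<1$. By (3) and (a), $w\le(p-r-1)z$, that is, $y\ge z>0$. Choose $i$ with $y_i(x)>0$. Delete $y_i$ from the first list and add $1-y_i$ to the second. The result is an $(r+1)$-system with violation $w-z+y_i$. Applying (3) to it gives $w<\varphi_{t+1}^{r+1}(z)+z$ at $x$. Symmetrically, moving some $s_j$ with $s_j(x)>0$ gives $w<\varphi_{t+1}^{r-1}(z)+1-z$. Thus $(z,w)\in D_{t+1}^r$. $\square$

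The proof also covers the stronger inequalities $\sum_{j=0}^{p-r}(p-r-j)\,x(V_{p-j})\le(p-r)\delta$, where for $j\ge1$ the set $V_{p-j}$ contains the nodes covered exactly $p-j$ times (cf. [9, 11]). For such a node $\nu$, include $x_\nu$ in $z$, and put $j$ copies of it into the first list and none into the second.

**The matching lower bound.** As in [3, 13], we exhibit points that survive many rounds of cuts. The first lemma shows that cuts in which $w$ has a coefficient larger than one never touch the next set of the recursion. Its use of Pick's theorem is adapted from Haase and Schicho [6, Lemma 8].

**Lemma 2** *Let $t\ge0$ and $(z_0,w_0)\in D_{t+1}^r$.*

1. *There is $\sigma>0$ with $(z_0,w_0+\sigma)\in D_t^r$.*
2. *Let $g(z,w)=\ell_{u,v}(z)-Cw$ with $u,v\in\mathbb N$ and $C\in\mathbb Z$, and suppose that $g>-1$ on $D_t^r$. Then $g(z_0,w_0)\ge0$, and equality implies that $C=1$ or $g\equiv0$.*

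Proof: By (a), $D_t^r\neq\emptyset$. Write $\varphi=\varphi_{t+1}^r$ and $h(z)=\sup\{w:(z,w)\in D_t^r\}$. On $(0,1)$, the function $h$ is positive and is the minimum of finitely many $\ell_\pi$ with $\pi\in\mathbb N^2$. As $\varphi\not\equiv0$ vanishes at 0 and 1, it has a breakpoint in $(0,1)$. We claim that every breakpoint $\zeta=b/q$, written in lowest terms, satisfies

$$\varphi(\zeta)\le h(\zeta)-1+1/q. \tag{4}$$

By (a), $\varphi(\zeta)$ is attained by two pairs $\pi_1,\pi_2\in S_{t+1}^r$ with primitive difference. Choose $\pi_0\in\mathbb N^2$ with $\ell_{\pi_0}\ge h$ and $\ell_{\pi_0}(\zeta)=h(\zeta)$. The map $\pi\mapsto q\ell_\pi(\zeta)$ is a primitive integer linear form. So, if (4) fails, the triangle with vertices $\pi_0$, $\pi_1+(1,1)$, $\pi_2+(1,1)$ has area at least 1.

By Pick's theorem, the triangle contains a lattice point $\pi$ other than its vertices. This point is not on the side opposite to $\pi_0$, so $\ell_\pi(\zeta)<\varphi(\zeta)+1$. Since $\pi\ne\pi_0$, both its coordinates are positive and $w<\ell_\pi(z)$ on $D_t^r$. Hence $\pi-(1,1)\in S_{t+1}^r$, contrary to the definition of $\varphi$. This proves (4).

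By (4) and the concavity of $h$, we have $\varphi<h$ on $(0,1)$, which gives part 1.

Part 2 is trivial for $C\le0$ and holds by definition for $C=1$. Let $C\ge2$ and $\hat g(z)=g(z,\varphi(z))$. As $g(z,h(z))\ge-1$, inequality (4) gives $\hat g(b/q)\ge-1+C(1-1/q)\ge0$ at every breakpoint. Also $\hat g(0)=u$ and $\hat g(1)=v$. Hence $\hat g\ge0$ and $g(z_0,w_0)\ge0$.

Suppose that $g(z_0,w_0)=0$. Then $w_0=\varphi(z_0)$, and $\hat g$ vanishes at $z_0$ and at some breakpoint. This forces $C=q=2$ and

$$\varphi(\tfrac12)=h(\tfrac12)-\tfrac12,\qquad g(\tfrac12,h(\tfrac12))=-1.$$

Moreover, either $z_0=\frac12$, or $\hat g$ vanishes on the half of $[0,1]$ containing $z_0$.

The point $(\frac12,h(\frac12))$ is not in $D_t^r$. So $t\ge1$, and a strict inequality in (2) excludes it. By symmetry, assume that $h(\frac12)=\varphi_t^{r+1}(\frac12)+\frac12$. Then $S_t^{r+1}$ contains a pair with coordinate sum $k=2\varphi(\frac12)\ge1$. By (c), this pair is $(0,k)$, for otherwise $\varphi(\frac12)\le(k-1)/2$.

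By (b), $(0,k-1)\in S_{t+1}^{r+1}$, so $w_0<kz_0$. Concavity gives $\varphi(z)\ge kz$ on $[0,\frac12]$, and therefore $z_0>\frac12$. Thus $\hat g(\frac12)=\hat g(1)=0$, which means $v=0$ and $u=2k$. On $D_t^r$ we now have

$$w<\min\{(k+1)z,\ k(1-z)+\tfrac12\}\le1+(k-1)z.$$

So $(0,k-1)\in S_{t+1}^r$, contradicting $\varphi(\frac12)=k/2$. $\square$

Let $H(n,p)$ be the graph whose nodes are all subsets of $\{1,\dots,n\}$ of size $p$ or $p-1$, two being adjacent if they intersect. Let $\mathcal Q$ consist of the $n$ cliques $Q_i=\{A:i\in A\}$. Then $V_p$ and $V_{p-1}$ are the sets of size $p$ and $p-1$, respectively. Fix $r_0$ with $0<r_0<p$, and for large $\delta$ let $n=p\delta+r_0$ and $P=\mathrm{QSTAB}(H(n,p))$.

Partition $\{1,\dots,n\}$ into $\delta+r_0$ singletons, called *rows*, and $\delta$ sets of size $p-1$, called *columns*. Declare $p$ rows *special*, and let $Z$ be their union. We use only points supported on $Z$, the columns, and the unions of a row and a column.

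Put $z=x_Z$ and record the other values in an array. Position $(i,j)$ holds $x_{i\cup j}$. An additional *dummy row* holds the values $x_j$ of the columns, and an additional *dummy column* holds the slacks $1-x(Q_i)$ of the rows. Rows and columns are called *lines*, and the non-dummy ones are *genuine*.

An *array point* has $0\le z\le1$ and nonnegative entries, with sum $1-z$ in each special row and sum 1 in every other genuine line. Pairwise intersecting edges of a bipartite graph form a star. Hence an array point lies in $P$ provided that

$$\sum_{i\text{ special}}x_{i\cup j}\le1-z\quad\text{for every genuine column }j. \tag{5}$$

Array points with $z\in\{0,1\}$ lie in $\mathrm{STAB}(H(n,p))$, by integrality of the bipartite matching polytope. At an array point whose dummy row has sum $y$, inequality (1) reads $(p-r_0)z-y\le0$.

For $0\le r\le p$, a *frame* $\mathcal F$ of *type* $r$ and *size* $M$ consists of the following data.

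* A set $T$ of non-free lines, the *terminals*, which includes both dummy lines. Each $\tau\in T$ has a *mass* $\mu_\tau(z,w)$. It is $(p-r)z-w$ for the dummy row, $r(1-z)-w$ for the dummy column, and one of $1,z,1-z$ for a genuine line. The terminal rows and the terminal columns have the same total mass.
* $N$ *free* rows and $N$ *free* columns, all genuine and non-special, with $M\le N\le|T|M$.
* For each $\tau\in T$, a set $A_\tau$ of $M$ free lines that cross $\tau$.
* A *fixed part*, which is an array with entries in $\{0,1,z,1-z\}$ that vanishes on the free lines. In each non-free genuine line, its entries, plus the mass if the line is a terminal, give the prescribed sum. In each genuine column, it has at most one nonzero entry in a special row.

Call $(z,w)$ *admissible* if it belongs to $D_0^r\cup\{(0,0),(1,0)\}$. All masses then lie in $[0,p]$. For $M\ge2p|T|$, define an array point $x_{\mathcal F}(z,w)$ as follows. Take the fixed part, and spread the mass of each terminal $\tau$ equally over its crossings with $A_\tau$. Each free line $i$ still lacks an amount $\rho_i\in[\frac12,1]$. These amounts have the same total $\rho$ over the free rows and over the free columns. Put $\rho_i\rho_j/\rho$ at the crossing of free row $i$ and free column $j$.

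These last entries are at least $1/(4N)$. Condition (5) holds, so $x_{\mathcal F}(z,w)\in P$.

**Lemma 3** *For all $t,K,r$ and $(z_0,w_0)\in D_t^r$ there is $M_0$, independent of $\delta$, such that $x_{\mathcal F}(z_0,w_0)\in P^t$ for every frame $\mathcal F$ of type $r$ with at most $K$ terminals and size at least $M_0$.*

Proof: We use induction on $t$, the case $t=0$ having just been checked. Suppose that the statement holds for $t$ and fails for $t+1$, $K$, $r$ and $(z_0,w_0)\in D_{t+1}^r$. Then there is a sequence of frames $\mathcal F$ with $M\to\infty$, each with an integral affine function $\psi$ such that

$$\psi>-1\text{ on }P^t,\qquad\psi(x)<0\ \text{ for }x=x_{\mathcal F}(z_0,w_0).$$

All estimates below refer to large $M$ in this sequence. Implied constants depend only on $p,t,K,r,z_0,w_0$.

*Normalization.* On array points, $\psi$ is an integral affine function of $z$ and the entries. We may add integer multiples of the sum equations of the free lines to it. By Egerváry's theorem [14], we can thereby make its coefficients $c_{ij}$ on the free $N\times N$ block nonnegative, and zero on a perfect matching. Number the free rows and the free columns from 1 to $N$ so that $c_{ii}=0$. Let $\gamma\ge0$ be the contribution of this block to $\psi(x)$. Then

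$$\sum_{i,j}c_{ij}\le4N\gamma. \tag{6}$$

Put $L=\lceil M^{3/4}\rceil$. For $\tau\in T$ and $i\in A_\tau$, let $c_{\tau i}$ be the coefficient at the crossing of $\tau$ and $i$. Let $E_\tau\subseteq A_\tau$ consist of $L$ indices with the smallest coefficients, and let $\lambda_\tau$ be the largest of these $L$ coefficients. Put

$$e=\max\{\lambda_\tau-c_{\tau i}:\tau\in T,\ i\in A_\tau\}\in\mathbb N.$$

Let $g_0(z,w)$ be the sum of $\sum_\tau\lambda_\tau\mu_\tau(z,w)$ and the contributions to $\psi$ of the constant term, of $z$, and of the fixed part. It is an integral affine function. With $\varepsilon=KpL/M\to0$, we have

$$\psi(x)\ge g_0(z_0,w_0)+\gamma-\varepsilon e. \tag{7}$$

*A smaller frame.* Independently for each $\tau$, choose a uniformly random subset $A'_\tau\subseteq E_\tau$ of size $M'=\lceil M^{1/8}\rceil$. Let $B$ be the union of these index sets. Two distinct indices both lie in $B$ with probability at most $(KM'/L)^2$. By (6), the integer $k=\sum_{i,j\in B}c_{ij}$ has expectation $O(M^{-1/4})\gamma$. Fix a choice with $k\le\gamma/2$.

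Keep only the lines with index in $B$ free, and add an entry 1 at $(i,i)$ to the fixed part for every $i\notin B$. With the sets $A'_\tau$, this gives a frame $\mathcal F_1$ of type $r$ and size $M'$. Put $g=g_0+k$ and $\Gamma=g(z_0,w_0)$. Then

$$\psi(x_{\mathcal F_1}(z,w))\le g(z,w)\quad\text{for all admissible }(z,w), \tag{8}$$

and (7) gives

$$\Gamma+\gamma/2<\varepsilon e. \tag{9}$$

*A second frame, if $e\ge1$.* Let $\tau$ and $i$ attain $e$. Assume that $\tau$ is a row; for a column, exchange rows and columns in the construction. Let $\mu=\mu_\tau$ if $\tau$ is genuine and $\mu=1$ otherwise. Modify $\mathcal F$ as follows.

* Add the entry $\mu$ at the crossing of $\tau$ and column $i$ to the fixed part. Row $i$ and column $i$ are no longer free.
* If $\tau$ is genuine, it ceases to be a terminal. If it is a dummy line, its mass drops by 1.
* Row $i$ becomes a terminal of mass 1. Unless $\mu\equiv1$, column $i$ becomes a terminal of mass $1-\mu$.

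The masses remain balanced. For genuine $\tau$, the type is unchanged. If $\tau$ is the dummy row, the masses are those of type $r+1$, where the new coordinates $(z,w)$ correspond to the old coordinates $(z,w-1+z)$. If $\tau$ is the dummy column, they are those of type $r-1$, and $(z,w)$ corresponds to $(z,w-z)$.

By (6), at least half of the coefficients in row $i$ of the free block are at most $\lfloor8\gamma\rfloor$, and the same holds for column $i$. For each new terminal, take $L$ such indices, other than $i$, as its set $E$. Delete $i$ from the other sets $E$, and repeat the random selection above. We obtain a frame $\mathcal F_2$ of size $M'$ and some type $r'$, with at most $K+1$ terminals. The sum of the coefficients on its free block is an integer of size at most $\gamma/2$. Therefore

$$\psi(x_{\mathcal F_2}(z,w))\le g'(z,w)+\lfloor17\gamma\rfloor \tag{10}$$

at all points admissible for type $r'$, where

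$$g'(z,w)=\begin{cases}g(z,w)-e\mu(z)&\text{if }\tau\text{ is genuine},\\ g(z,w-1+z)-e&\text{if }\tau\text{ is the dummy row},\\ g(z,w-z)-e&\text{if }\tau\text{ is the dummy column}.\end{cases}$$

*Passing to a limit.* Write $g=\ell_{u,v}(z)-Cw$ with integers $u,v,C$. For any frame, the points at $(0,0)$ and $(1,0)$ lie in the stable set polytope, and hence in $P^t$. So (8) gives $u,v\ge0$.

Take $\sigma$ from Lemma 2. Since $M'\to\infty$, the induction hypothesis and (8) give $\Gamma-C\sigma>-1$. If $C<0$, then $\Gamma\ge|C|w_0$. In either case, $\Gamma>-1$ and $|C|=O(2+\Gamma)$. Using $\ell_{u,v}(z_0)=\Gamma+Cw_0$ and (9), we conclude that

$$u,\ v,\ |C|,\ \gamma=O(1+\varepsilon e).$$

If $e\ge1$, evaluate (10) at a point $(z,0)$ with $z\in\{0,1\}$ and $\mu(z)=1$. This gives $e=O(1+\varepsilon e)$. Hence $e$ is bounded, and so are $u,v,C$.

Pass to a subsequence on which $g$ and $e$ are constant and, if $e\ge1$, so are $g'$, $\mu$ and $r'$. Apply the induction hypothesis to each point of $D_t^r$ separately. By (8), $g>-1$ on $D_t^r$, so $\Gamma\ge0$ by Lemma 2. Now (9) implies

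$$e\ge1,\qquad\Gamma=0,\qquad\gamma\to0.$$

In the same way, (10) gives $g'>-1$ on $D_t^{r'}$ and at $(0,0)$ and $(1,0)$.

If $\tau$ is genuine, Lemma 2 yields $g'(z_0,w_0)\ge0$. But $g'(z_0,w_0)=-e\mu(z_0)<0$, a contradiction.

If $\tau$ is the dummy row, then $g\not\equiv0$, since otherwise $g'\equiv-e$. As $\Gamma=0$, Lemma 2 gives $C=1$. Thus $g'\le\ell_{u,v-1}(z)-w$, which shows that $v\ge1$ and $(u,v-1)\in S_{t+1}^{r+1}$. By (2),

$$w_0<\ell_{u,v-1}(z_0)+z_0=\ell_{u,v}(z_0).$$

This says that $\Gamma>0$, again a contradiction. For the dummy column, the same argument applies with $(u-1,v)\in S_{t+1}^{r-1}$. $\square$

**Theorem 4** *Let $0<r<p$. For all sufficiently large $\delta$, the inequality $(\mathcal Q,p)$ of $H(p\delta+r,p)$ defines a facet of the stable set polytope and has Chvátal-rank exactly $R(p,r)$.*

Proof: Take $r_0=r$ and $a=p-r$. Let the terminals be the two dummy lines, the $p$ special rows with mass $1-z$, and $a$ genuine columns with mass 1. Both total masses equal $p-rz-w$. The remaining $\delta-a$ rows and $\delta-a$ columns are free. With fixed part zero, this is a frame $\mathcal F$ of type $r$ and size $\delta-a$.

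Choose $(z,w)\in D_t^r$ for $t=R(p,r)-1$. For large $\delta$, Lemma 3 gives $x_{\mathcal F}(z,w)\in P^t$, and this point violates (1) by $w>0$. With Theorem 1, the rank is $R(p,r)$.

For the facet property, let $\delta\ge a$. Inequality (1) is tight for any $\delta$ disjoint $p$-sets. It is also tight for any partition of the ground set into $a$ sets of size $p-1$ and $\delta+1-a$ sets of size $p$. Consider a linear equation satisfied by all these stable sets.

Exchanging a covered and an uncovered element in a stable set of the first kind shows that all $p$-sets have the same coefficient $c$. The right-hand side is then $\delta c$. Exchanging elements between a $(p-1)$-set and a $p$-set in one of the second kind shows that all $(p-1)$-sets have the same coefficient, which must be $(a-1)c/a$. So the equation is a multiple of the one given by (1). $\square$

Combining the two theorems, we obtain:

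**Corollary 5** *For all $p>r\ge1$, the maximum Chvátal-rank of a clique family inequality $(\mathcal Q,p)$ with $|\mathcal Q|\equiv r\pmod p$, taken over all graphs, equals $R(p,r)$. The maximum is the same if only facets are considered.*

**Consequences for explicit bounds.** Our upper estimates rest on the following use of (c).

**Lemma 6** *Let $d\in\mathbb N$ with $r+d\le p$, and let $\alpha,\beta>0$. If $w\le\min\{\alpha z,\beta(1-z)\}$ on $D_t^{r+d}$, then $(0,v)\in S_{t+d+1}^r$ for $v=\lfloor\alpha(1-(d+1)/\beta)\rfloor^+$.*

Proof: Since $(d+1)/\beta+(v+1)/\alpha>1$, there is $\lambda\in[0,1]$ with $\lambda\beta<d+1$ and $(1-\lambda)\alpha<v+1$. The corresponding convex combination of the two bounds shows that $(d,v)\in S_{t+1}^{r+d}$. Now apply (c) $d$ times. $\square$

**Theorem 7** *For $0<r<p$ and $m=\min\{r,p-r\}$,*

$$m-\frac{m^2}{p}<R(p,r)\le m-\left\lfloor\frac{m^2}{4p}\right\rfloor.$$

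Proof: For the upper bound, assume by symmetry that $m=p-r$. Apply Lemma 6 with $t=0$, $d=\lfloor m/2\rfloor$, $\alpha=m-d$ and $\beta=r+d$. By (b),

$$R(p,r)\le d+1+v=m+1-\left\lceil\frac{(m-d)(d+1)}{r+d}\right\rceil.$$

The fraction exceeds $m^2/(4p)$, and the bound follows.

For the lower bound, we show by induction, for all $r$ simultaneously, that $(z,h^r(z)-t)\in D_t^r$ whenever $h^r(z)>t$. This is clear for $t=0$. If it holds for $t-1$, then by the definition of $S_t^r$ and since $\varphi_t^r\ge0$,

$$\varphi_t^r(z)>h^r(z)-t\qquad(0<z<1,\ 0\le r\le p). \tag{11}$$

As $h^r\le h^{r+1}+z$ and $h^r\le h^{r-1}+1-z$, this gives the assertion for $t$.

Finally, $h^r(r/p)=r(p-r)/p=m-m^2/p$. By (11) and (a), $D_t^r\ne\emptyset$ for $1\le t\le m-m^2/p$, and also $D_0^r\neq\emptyset$. $\square$

In particular, the bound of [12] is attained when $m^2\le p$, and is not attained in any graph when $m^2\ge4p$.

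Iterating Lemma 6 gives a larger saving when $r$ is near $p/2$. Let $\theta_0=0.73908\ldots$ be the solution of $\cos\theta=\theta$, and put $\kappa=\frac12\sin\theta_0=0.33680\ldots$

**Theorem 8** *For every $p\ge2$,*

$$\frac{9p}{32}-2<\max_{0<r<p}R(p,r)\le\kappa p+3\sqrt p+6.$$

Proof: For the upper bound, we solve the recurrence suggested by Lemma 6. The substitution is a discrete form of the classical linearization of the two-wave interaction equations [7]. On $[0,p]$, define

$$f_1(\xi)=\int_0^\xi\sqrt{\frac{\eta}{p-\eta}}\,d\eta,\qquad f_2(\xi)=\int_0^\xi\sqrt{\frac{p-\eta}{\eta}}\,d\eta.$$

Both functions are increasing, $f_1$ is convex and $f_2$ is concave. Moreover, $f_2(\xi)=f_1(p)-f_1(p-\xi)$ and $f_2(\xi)-f_1(\xi)=2\sqrt{\xi(p-\xi)}$.

Let $d=\lceil\sqrt p/3\rceil$. For $k\ge0$ and $(k+2)d\le r\le p-(k+2)d$, put

$$\Psi_k(r)=f_2(r-kd+2d)-f_1(r+kd-2d),$$

$$\alpha_k(r)=\frac{d\,\Psi_k(r)}{f_1(r+kd)-f_1(r+kd-2d)},\qquad\beta_k(r)=\frac{d\,\Psi_k(r)}{f_2(r-kd+2d)-f_2(r-kd)}.$$

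Note that $\alpha_k(p-r)=\beta_k(r)$. We claim that

$$w\le\min\{\alpha_k(r)z,\ \beta_k(r)(1-z)\}\quad\text{on }D_{k(d+1)}^r. \tag{12}$$

In particular, this set is empty if $\Psi_k(r)\le0$.

For $k=0$, convexity gives $\alpha_0(r)\ge(f_2(r)-f_1(r))/(2f_1'(r))=p-r$. By symmetry, $\beta_0(r)\ge r$.

For the step from $k$ to $k+1$, first let $\Psi_k(r+d)\le0$. Then $D_{k(d+1)}^{r+d}$ is empty, and by (a) and (c) so is $D_{(k+1)(d+1)}^r$. Otherwise, the definitions give

$$\alpha_k(r+d)\left(1-\frac{d}{\beta_k(r+d)}\right)=\alpha_k(r+d)\,\frac{\Psi_{k+1}(r)}{\Psi_k(r+d)}=\alpha_{k+1}(r).$$

Lemma 6 then yields $w\le\alpha_{k+1}(r)^+z$ on $D_{(k+1)(d+1)}^r$. As $w>0$ there, this is the first bound in (12). The second follows by symmetry.

Now take $k=\lceil\kappa p/d\rceil+2$. If $\min\{r,p-r\}<(k+2)d$, then $R(p,r)<\kappa p+5d$, which suffices. Otherwise,

$$\Psi_k(r)\le f_2(r-\kappa p)-f_1(r+\kappa p).$$

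The right-hand side is concave in $r$ and symmetric about $p/2$, so it is largest at $p/2$. At $\xi=\frac p2(1+\sin\theta)$, with $|\theta|\le\pi/2$, we have

$$f_1(\xi)=\tfrac p2\left(\theta+\tfrac\pi2-\cos\theta\right),\qquad f_2(\xi)=\tfrac p2\left(\theta+\tfrac\pi2+\cos\theta\right).$$

The largest value is therefore $p(\cos\theta_0-\theta_0)=0$. Hence

$$R(p,r)\le k(d+1)\le(\kappa p/d+3)(d+1)\le\kappa p+3\sqrt p+6.$$

For $p\le12$, the lower bound follows from Theorem 7, so let $p\ge13$. Put $X_t^r=2\varphi_t^r(\frac12)\in\mathbb N$. For $0<r<p$, let $X=\min\{X_t^{r-1},X_t^r,X_t^{r+1}\}$. If $X>0$, then $(\frac12,\frac X2)\in D_t^r$ by (2). Consequently,

$$X_{t+1}^r\ge\min\{X_t^{r-1},X_t^r,X_t^{r+1}\}-1. \tag{13}$$

Take $t=\lfloor5p/32\rfloor-1$ and $k=\lfloor p/8\rfloor$. For $p/2\le r\le5p/8+1/2$, concavity and (11) give

$$X_t^r\ge\frac pr\,\varphi_t^r(r/p)>p-r-\frac{tp}r.$$

The last expression decreases in $r$ on this interval. It is therefore at least $3p/8-1/2-8t/5$, which exceeds $k$. By symmetry, $X_t^r>k$ whenever $|r-p/2|\le p/8+1/2$. Applying (13) $k$ times gives $X_{t+k}^{\lceil p/2\rceil}>0$. Thus $R(p,\lceil p/2\rceil)\ge t+k+1>9p/32-2$. $\square$

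The recursion gives the worst-case rank for each pair $(p,r)$, but we have no closed formula for it, and the gap between $9/32$ and $\kappa$ in Theorem 8 remains. The proof of Theorem 4 gives no estimate of the required $\delta$.

Pêcher and Wagler [12] suggested that webs may have clique family facets of rank $p/2$ for arbitrarily large $p$. By Theorems 1 and 8, no graph has such inequalities once $p$ is large. On the other hand, Theorems 4 and 7 show that clique family facets of rank linear in $p$ do exist. Our examples contain claws, so the lower bounds make no assertion about webs or quasi-line graphs.
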